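# The joint law of latent wavelet subprocesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-frequency coupling is dependence between slow and fast components of a signal, and these components are not observed. We study it in the multivariate locally stationary wavelet model with cross-scale dependence, where the data are a sum of infinitely many latent subprocesses. Their paths cannot in general be recovered. We prove that their *entire joint distribution* can. Suppose that the innovation vectors are independent over time and that the observed law satisfies a mild regularity condition. Then two sets of subprocesses generate the same process if and only if their characteristic functions differ by an explicit Gaussian cycle-spinning factor. This factor never couples different scales, and it is trivial under standard conditions. The result is exact at every time point, needs no smoothness in time, and allows all scales to interact. It holds for every compactly supported orthonormal wavelet, with a sharp decay condition in the Haar case. A finite inversion formula yields leakage-free estimators of cross-scale cumulants of every order, and an estimator of the local joint law that attains the minimax Wasserstein rate for Daubechies wavelets.

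*Keywords:* Cross-frequency coupling; Cycle spinning; Deconvolution; Identifiability; Nonstationarity.

## 1 Introduction

Neuroscientists often ask whether slow activity in one brain region is related to the strength of fast activity in another (Canolty and Knight, 2010). The usual analysis filters the recordings into bands and measures dependence between the filtered series. A non-Gaussian component that leaks into two bands then produces apparent coupling with no interaction behind it (Aru et al., 2015). To separate the two effects, one needs a model for the components and a way to learn their dependence from their sum.

Wu, Knight and Ombao (2023), henceforth WKO, supply such a model. They write a multichannel series as

$$X_t=\sum_{j\ge1}X_{j,t},\qquad X_{j,t}=\sum_{k\in\mathbb Z}\psi_{j,k}(t)\,\xi_{j,k},\qquad \xi_{j,k}=V_j(k/T)z_{j,k},\tag{1}$$

where the $\psi_{j,k}$ are non-decimated wavelets. They call $\{X_{j,t}\}_t$ the scale-$j$ *subprocess*, and they allow the innovations at a common location $k$ to be correlated across scales. For Haar wavelets and a finite band of interacting scales, they study the uniqueness and estimation of the resulting cross-scale coherence.

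Two obstacles separate this from the motivating question. First, coherence is a second-order quantity, whereas phase–amplitude coupling appears at third order (Kovach et al., 2018). Second, nonlinear measures cannot simply be computed from the subprocesses, which are latent. WKO leave their better approximation as an open direction, but the approximation error need not tend to zero for any method (Example 2). The real question is therefore how much of the dependence between subprocesses is determined by the data.

Earlier theory for these models concerns second moments. The wavelet spectrum is identified asymptotically, under regularity in rescaled time (Nason et al., 2000; Van Bellegem and von Sachs, 2008; Park et al., 2014). Recent work on partial and network coherence remains at second order (Wu et al., 2026; Jiménez-Varón et al., 2026). Scattering spectra measure nonlinear dependence between the wavelet coefficients of the observed signal (Morel et al., 2022). A separate literature, going back to Kotlarski (1967), identifies latent laws from linear combinations (Székely and Rao, 2000; Bonhomme and Robin, 2010; Ben-Moshe, 2018; Hu, 2025). From Bonhomme and Robin and from Ben-Moshe we borrow the idea of using the Hessian of the log characteristic function. Those results concern finitely many factors and assume a rank condition on the loadings. In (1), infinitely many factors load on each observation, and the analogous condition fails.

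We determine exactly how it fails, and thereby classify all representations of a given process (Theorem 1). The only freedom is to move Gaussian variance between the shifted orthonormal bases contained in the non-decimated system. Under standard conditions even this freedom disappears, so *every* measure of dependence between subprocesses is a function of the observed law. Theorem 2 computes the joint law of any finite set of scales from a finite block of observations, with the remaining scales cancelled exactly. Theorems 3 and 4 treat estimation from one record.

The main difficulty is that the Hessian method replaces the innovation covariances by tilted versions, which vary abruptly in time even for a stationary process. Asymptotic uniqueness of the spectrum is of no use for these. We need an exact uniqueness theorem for arbitrary time variation and infinitely many scales, and this is Proposition 1.

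Section 2 gives the model and the identification results, and Section 3 the estimation theory. Section 4 contains examples, including ones showing that the conditions are needed. Section 5 is a discussion. The proofs are in Appendix A.

## 2 Latent subprocesses and their joint law

### 2.1 Wavelet notation

We identify a sequence $y=(y_t)$ with the series $\sum_t y_tz^t$. Let $F=\mathbb R[z,z^{-1}]$ be the finitely supported sequences, and write $\langle w,y\rangle=\sum_tw_ty_t$.

Let $h=h_0+\dots+h_{L-1}z^{L-1}$, with $h_0h_{L-1}\ne0$, be the real low-pass filter of a compactly supported orthonormal scaling function. Put $g_t=(-1)^th_{L-1-t}$. The Haar wavelet is the case $L=2$. Define $Hy=h(z)y(z^2)$ and $Gy=g(z)y(z^2)$, with adjoints $H^*$ and $G^*$. We use two standard facts (Daubechies, 1992, Chapters 5 and 6).

**(W1)** $L$ is even, $h(1)=\sqrt2$, and $h(z)h(1/z)+h(-z)h(-1/z)=2$. Moreover $H^*H=G^*G=HH^*+GG^*=I$ and $H^*G=0$.

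**(W2)** *Cohen's criterion.* Apart from $\{1\}$, no cycle of $\zeta\mapsto\zeta^2$ on the unit circle has $h(-\zeta)=0$ at all its points.

The discrete wavelets are $\psi_1=g$, $\psi_{j+1}=H\psi_j$ and $\psi_{j,k}=z^k\psi_j$. They agree with those of Nason et al. (2000) after reversing time. The polynomial $\psi_j$ has degree $D_j=(2^j-1)(L-1)$ and a non-zero constant term. For fixed $k$, the $\psi_{j,k}$ are orthonormal. We abbreviate $y_{j,k}=\langle y,\psi_{j,k}\rangle$.

### 2.2 The model

**Definition 1.** A *representation* of a $P$-variate process $\{X_t\}_{t\in\mathbb Z}$ is a decomposition

$$X_t=\sum_{j\ge1}X_{j,t},\qquad X_{j,t}=\sum_k\psi_{j,k}(t)\xi_{j,k},$$

with centred $\xi_{j,k}\in\mathbb R^P$ such that:

(a) the vectors $\xi_k=(\xi_{j,k})_{j\ge1}$ are independent over $k$;

(b) the numbers $\sigma_j=\sup_k\|\xi_{j,k}\|_2$ are summable;

(c) if the wavelet is Haar, then $\sigma_j=o(2^{-j/2})$.

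Since $\|X_{j,t}\|_2\le\sigma_j$, the series converges in $L^2$. The coordinates of $\xi_k$ may depend on each other in any way, and the law of $\xi_k$ may change arbitrarily with $k$. WKO ask only for uncorrelatedness over $k$, which is equivalent to (a) in the Gaussian case.

Write $S_{j,k}=\operatorname{Var}\xi_{j,k}$. For $v=(v_j)$ with finitely many non-zero entries $v_j\in\mathbb R^P$, and for $\theta\in F^P$, let

$$\varphi_k(v)=\mathbb E\exp\Big(i\sum_jv_j^\top\xi_{j,k}\Big),\qquad X(\theta)=\sum_t\theta_t^\top X_t,\qquad \Phi(\theta)=\mathbb Ee^{iX(\theta)}.$$

The functions $\varphi_k$ determine the joint law of all the subprocesses. Our regularity condition involves only the observed law.

**(R)** Either $\Phi$ has no zeros, or every $X_t$ has a finite moment generating function near the origin.

### 2.3 Identification of the joint law

**Definition 2.** A *spinning weight* is an array $(\nu_{j,k})_{j\ge0,\,k\in\mathbb Z}$ of numbers or matrices satisfying

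$$\nu_{0,k}=0,\qquad \nu_{j,k+2^j}=\nu_{j,k},\qquad \nu_{j,k}=\nu_{j+1,k}+\nu_{j+1,k+2^j}.$$

Thus $\nu_{j,k}$ is a signed mass on the class $k+2^j\mathbb Z$, and the total mass is zero. These classes index the shifted bases of cycle spinning (Coifman and Donoho, 1995; Nason and Silverman, 1995).

**Theorem 1.** *Let $X$ and $\tilde X$ have representations with the same wavelet, and let $X$ satisfy (R). Then $X$ and $\tilde X$ have the same law if and only if there is a spinning weight $\nu$ of real symmetric $P\times P$ matrices such that*

$$\tilde\varphi_k(v)=\varphi_k(v)\exp\Big(-\frac12\sum_jv_j^\top\nu_{j,k}v_j\Big)\quad\text{for all }k\text{ and }v.\tag{2}$$

Proof: See Appendix A.3.

**Corollary 1.** *Under (R), consider two representations of the same law.*

*(i) At every $k$, they have the same covariances $\operatorname{Cov}(\xi_{j,k},\xi_{l,k})$ for $j\ne l$. They also have the same joint cumulants of order three or more, whenever these exist.*

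*(ii) The subprocesses are mutually independent in one representation if and only if they are in the other.*

*(iii) Suppose that both satisfy $\sigma_j=o(2^{-j/2})$, or that in both, each $S_{j,k}$ converges as $k\to\infty$. Then the subprocesses have the same joint law in both.*

Proof: See Appendix A.3.

**Remark 1.** The first alternative in (iii) covers any finite number of scales. The second covers (1) when $V_j$ is held constant outside $[0,1]$. In these cases phase–amplitude indices, mutual information and all other distributional features of the subprocesses are identified.

**Remark 2.** Since no regularity in time is needed, Theorem 1 can be applied conditionally. Suppose that $Y$ is observed along with $X$, and that Definition 1 and (R) hold given $Y$. The theorem then applies to almost every conditional law. This allows fast innovations to be modulated by the whole path of another channel, at arbitrary lags.

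### 2.4 A finite inversion formula

When $\Phi(\theta)\ne0$, define the *tilted* expectation and covariance by

$$\mathbb E_\theta A=\frac{\mathbb E[Ae^{iX(\theta)}]}{\Phi(\theta)},\qquad \operatorname{Cov}_\theta(A,A')=\mathbb E_\theta AA'^\top-\mathbb E_\theta A\,\mathbb E_\theta A'^\top.$$

Fix a number $n$ of scales of interest. For $v=(v_1,\dots,v_n)$, put $\theta^{k,v}=\sum_{j\le n}v_j\psi_{j,k}$. Write $\partial_j\partial_l$ for the $(j,l)$ block of the Hessian in $v$.

**Theorem 2.** *Suppose that the wavelet is not Haar, or that all scales above some $J\ge n$ vanish. There are finitely supported real matrices $B_{jl}(s,t)$, $j,l\le n$, depending only on $h$, $n$ and, in the second case, $J$, with the following property. For every representation, every $k$, and every $v$ with $\Phi(\theta^{k,v})\ne0$,*

$$\sum_{s,t}B_{jl}(s,t)\operatorname{Cov}_{\theta^{k,v}}(X_{k+s},X_{k+t})=-\partial_j\partial_l\log\varphi_k(v)+\delta_{jl}\Delta_{j,k}.\tag{3}$$

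*Here $\Delta_{j,k}=2^{-j}\sum_{m=0}^{2^j-1}(S_{j,k+\tau+m}-S_{j,k+\tau})$, with $\tau=2^nL$. In the second case, $B$ can be chosen so that the term $\Delta_{j,k}$ is absent.*

Proof: See Appendix A.4.

The term $\Delta_{j,k}$ does not depend on $v$, and it vanishes under stationarity. Let $d_{j,k}=\sum_t\psi_{j,k}(t)X_t$ be the empirical wavelet coefficients. If moments of order $r\ge3$ exist, differentiating (3) at $v=0$ gives the exact identity

$$\operatorname{cum}\big(\xi^{(p_1)}_{j_1,k},\dots,\xi^{(p_r)}_{j_r,k}\big)=\sum_{s,t}B_{j_1j_2}(s,t)\operatorname{cum}\big(X^{(p_1)}_{k+s},X^{(p_2)}_{k+t},d^{(p_3)}_{j_3,k},\dots,d^{(p_r)}_{j_r,k}\big).\tag{4}$$

One family of matrices thus removes leakage from the cumulants of all orders.

## 3 Estimation theory

We now observe $X_1,\dots,X_T$ from a locally stationary model. Let $\xi_{j,k}=\Xi_j(k/T,\epsilon_k)$ be centred, with i.i.d. $\epsilon_k$. Fix $K,\gamma>0$. The class $\mathcal P_r$ consists of the models satisfying, for all $j$ and all real $u,u'$,

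$$\|\Xi_j(u,\epsilon_0)\|_{2r}\le K2^{-\gamma j},\qquad \|\Xi_j(u,\epsilon_0)-\Xi_j(u',\epsilon_0)\|_{2r}\le K2^{-\gamma j}|u-u'|.$$

For Haar, we also require all scales above a fixed $J\ge n$ to vanish.

Fix $u\in(0,1)$. The target is the law $\mu_u$ of $(\Xi_j(u,\epsilon_0))_{j\le n}$ on $\mathbb R^d$, where $d=nP$. Let $X^u$ be the stationary process with innovations $\Xi_j(u,\epsilon_k)$, and $\Phi_u$ its characteristic functional. Constants $C$ may depend on $h,n,P,r,K,\gamma,u$ and $J$. Put

$$\varepsilon_T=\begin{cases}T^{-1/3},&\gamma>1/2,\\ T^{-1/3}\log T,&\gamma=1/2,\\ T^{-2\gamma/3},&\gamma<1/2.\end{cases}$$

### 3.1 Construction of the estimators

Let $Z_k=(X_{k+s})_{|s|\le D}$, where $D$ is large enough to cover the supports of the $B_{jl}$ and of $\psi_n$. Let $\hat{\mathbb E}f$ be the average of $f(Z_k)$ over the $M=\lceil T^{2/3}\rceil$ integers $k$ following $uT$. We estimate cumulants by inserting such averages of monomials into (4), or into (3) at $v=0$ for order two.

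To estimate $\mu_u$, let $\Gamma(v)$ be the $d\times d$ matrix whose blocks are the left side of (3) for $X^u$ and $k=0$. If $\Phi_u(\theta^{0,sv})\neq0$ for $0\le s\le1$, Taylor's formula gives

$$\log\int e^{iv^\top x}\mu_u(dx)=-\int_0^1(1-s)\,v^\top\Gamma(sv)\,v\,ds.\tag{5}$$

Choose $R\ge1$ and $0<m\le1$, and proceed as follows.

1. Form $\hat\Gamma$ by replacing expectations with $\hat{\mathbb E}$, and the reciprocal $1/\Phi_u$ with $\chi(\hat\Phi)$. Here $\hat\Phi$ is the local average estimating $\Phi_u$, and $\chi(w)=\bar w/\max(|w|,m)^2$.
2. Insert $\hat\Gamma$ into (5), truncate the real part from above at zero, and exponentiate. Call the result $\hat\varphi$.
3. Among laws with second moment at most $nK^2$, choose $\hat\mu$ whose characteristic function is closest to $\hat\varphi$ in $L^1(|v|\le R)$, up to an error $\varepsilon_T$. A search over a countable dense family makes this choice measurable.

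### 3.2 Rates of convergence

Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 3.** *(i) For $r\ge2$, the estimator of each joint cumulant of $\mu_u$ of order $r$ has error $O_P(\varepsilon_T)$, uniformly over $\mathcal P_r$.*

*(ii) For a model in $\mathcal P_3$ with $|\Phi_u(\theta^{0,v})|\ge m$ for all $|v|\le R$,*

$$\mathbb EW_1(\hat\mu,\mu_u)\le C\big(R^{-1}+R^{2d+4}m^{-3}\varepsilon_T\big).$$

Proof: See Appendix A.5.

The rate in (ii) is a power of $T$ whenever $|\Phi_u(\theta^{0,v})|$ has a polynomial lower bound. An example is a bursting signal with finitely many scales, whose innovation vector is zero with probability above $1/2$.

For a broader class, fix $K_1>0$ and let $\mathcal G\subset\mathcal P_3$ be defined by $|\Phi_u(\theta)|\ge\exp(-K_1\|\theta\|_1^2)$ for all $\theta$. For $K_1$ large enough, $\mathcal G$ contains all models in $\mathcal P_3$ whose innovation vectors are infinitely divisible or are mixtures of centred Gaussians. Indeed, $|\Phi_u(\theta)|\ge\exp\{-\operatorname{Var}X^u(\theta)/2\}$ in both cases.

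**Theorem 4.** *For every Daubechies wavelet, Haar included, and every $n\ge2$,*

$$\inf_{\hat\mu}\sup_{\mathcal G}\mathbb EW_1(\hat\mu,\mu_u)\asymp(\log T)^{-1/2}.$$

*The estimator of Section 3.1 attains this upper bound for every wavelet considered here.*

Proof: See Appendix A.6.

**Remark 3.** A finite block of the first $n$ subprocesses of $X^u$ is a linear image of finitely many independent draws from $\mu_u$. Subprocesses *simulated* from $\hat\mu$ therefore approximate its law at the same $W_1$ rate. Any Lipschitz coupling statistic can then be averaged over the simulations.

## 4 Examples

**Example 1 (removing leakage).** Take two Haar scales. One may choose $B_{12}(s,t)=-2\sqrt2\,g_sg_{t-3}$, so that (4) becomes

$$\mathbb E\big[(\xi^{(p)}_{1,k})^2\xi^{(q)}_{2,k}\big]=-2\sqrt2\;\mathbb E\big[(d^{(p)}_{1,k})^2d^{(q)}_{1,k+3}\big].$$

The left side measures the coupling of fast power in channel $p$ to slow activity in channel $q$. In contrast, the naive statistic can be non-zero when there is no second scale at all. For one channel with i.i.d. innovations at scale 1 only, $\mathbb E[d_{1,k}^2d_{2,k}]=\mathbb E\xi_{1,k}^3/(8\sqrt2)$.

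**Example 2 (paths cannot be recovered).** Take two independent scales with standard Gaussian innovations, and put $f_j(\omega)=|\psi_j(e^{i\omega})|^2$. By Wiener's smoothing formula, every function of the data estimates $X_{1,t}$ with mean squared error at least

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f_1f_2}{f_1+f_2}\,d\omega>0.$$

In particular, the $O(T^{-1})$ error variance used in the proof of Proposition 4 of WKO cannot hold. We do not use that result.

**Example 3 (the factor in (2) occurs).** For a non-Haar wavelet, take independent Gaussian innovations with variances $2^{-j}$. Replacing these by $2^{-j}\{1+(-1)^k\}$ leaves the law of $X$ unchanged, because $\nu_{j,k}=(-1)^k2^{-j}$, $j\ge1$, is a spinning weight. So $o$ cannot be replaced by $O$ in Corollary 1(iii).

**Example 4 (condition (c) is sharp).** For Haar, $\sum_j2^{-j/2}\psi_j=1$ in $\ell^2$, and changing the sign of the first term gives $z$. Let $\xi_{j,k}=2^{-j/2}\eta_k$ with i.i.d. centred $\eta_k$ of unit variance. Then $X_t=\eta_t$. Changing the sign of every $\xi_{1,k}$ gives $X_t=\eta_{t-1}$. The observed law is unchanged, but the correlation between the innovations at scales 1 and 2 moves from $1$ to $-1$.

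**Example 5 ((R) cannot be dropped).** Take $P=1$ and two scales. Let each $\xi_k$ have a symmetric density $f$ whose characteristic function is smooth and supported in the unit disc. At $k=0$ only, replace $f$ by $f(x)\{1+\cos(Ax_2)\}$, with $A>2$. This changes $\varphi_0$ only on the unit discs around $(0,\pm A)$. The identity $\psi_1\psi_2=\psi_2\psi_1$ gives

$$\sum_m\psi_1(m)\theta_{2,m}=\sum_m\psi_2(m)\theta_{1,m}.$$

For large $A$, the point $(\theta_{1,0},\theta_{2,0})$ can therefore lie in one of those discs only if some other $(\theta_{1,m},\theta_{2,m})$ lies outside the unit disc. Both versions of $\Phi(\theta)$ are then zero. So the law of $X$ is unchanged, while (2) fails.

## 5 Discussion

The redundancy that prevents recovery of the subprocesses does not hide their dependence. All of it, linear or not, is determined by the observed law. Individual cumulants can be learned at a polynomial rate, while the whole distribution can be as hard to learn as in Gaussian deconvolution.

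The results assume a known wavelet and innovation vectors that are independent over time, possibly after conditioning. The constants in Section 3 are for a fixed number of target scales, and we do not claim that the rates in Theorem 3 are optimal. With finitely many scales, $B$ solves a finite linear system. With infinitely many, our proof gives no bound on its size or support. Such bounds would be the next step towards applications to long EEG records.

## Appendix A (Technical proofs)

### A.1 Rational sequences

Put $\Psi(m)=\langle g,z^mg\rangle$ and $O=\{m\ne0:\Psi(m)\ne0\}$. The set $O$ is symmetric, contains $L-1$, and consists of odd numbers. We claim that

$$\gcd O=1.\tag{6}$$

Suppose that the greatest common divisor is an odd number $e\ge3$. Since $\langle h,z^mh\rangle=(-1)^m\Psi(m)$, the function $|h|^2$ on the unit circle depends only on $z^e$. It therefore equals 2 at every $e$th root of unity $\zeta$, so $h(-\zeta)=0$ by (W1). Squaring permutes the roots other than 1, which contradicts (W2).

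Let $\mathcal N=\{y\in F:\langle y,\psi_j\rangle=0\text{ for all }j\}$ and $\mathcal N_k=z^k\mathcal N$. By (W1) and the supports of the $\psi_j$,

$$z^t\in\mathcal N\ \ (t<0),\qquad z^{2m}g\in\mathcal N\ \ (m\ne0),\qquad H\mathcal N\subset\mathcal N.\tag{7}$$

Let $\mathcal W$ be the space of all complex sequences that annihilate $\mathcal N$, with no growth restriction. By (7), every $w\in\mathcal W$ is a formal power series, $G^*w$ is supported at zero, and $H^*w\in\mathcal W$. The filters are finite, so $HH^*+GG^*=I$ holds on all sequences. Hence

$$w(z)=\langle w,g\rangle g(z)+h(z)(H^*w)(z^2).\tag{8}$$

The next proof tracks poles under squaring, a device familiar from Mahler's functional equations (Nishioka, 1996).

**Lemma 1.** *Let $w\in\mathcal W$ be the Taylor series of a rational function. For Haar, assume also that $w=\sum_jc_j\psi_j$ with $c_j=o(2^{-j/2})$. Then $w$ is a finite linear combination of the $\psi_j$.*

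*Proof.* Put $w_n=H^{*n}w$. By (8), every $w_n$ is rational, and it suffices to show that some $w_n$ is zero. Suppose that none is.

*Poles.* For $\zeta\ne0$, let $m_n(\zeta)\ge0$ be the order of the pole of $w_n$ at $\zeta$, and let $o(\zeta)$ be the order of the zero of $h$ there. Equation (8) gives

$$m_n(\zeta)=\max\{m_{n+1}(\zeta^2)-o(\zeta),\,0\}.$$

By (W1), $h(\zeta)$ and $h(-\zeta)$ are not both zero. Therefore $m_{n+1}(\zeta^2)=\max\{m_n(\zeta),m_n(-\zeta)\}$, and the poles of $w_{n+1}$ are the squares of those of $w_n$.

The number of distinct poles is thus eventually constant. From then on, if $\zeta$ is a pole of $w_n$, then $-\zeta$ is not, and so $o(-\zeta)\ge m_n(\zeta)\ge1$. Since $h$ has finitely many zeros, the orbit of each pole ends in a cycle on which $h(-\zeta)=0$. By (W2), this cycle is $\{1\}$. For large $n$, the only possible finite pole of $w_n$ is therefore 1, and its order is at most $N=o(-1)$.

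*Degrees.* Let $\deg$ denote the degree of the numerator minus that of the denominator. By (8),

$$L-1+2\deg w_{n+1}\le\max(\deg w_n,L-1),$$

so $\deg w_n\le0$ for large $n$. Thus, for some $n_1$, all $w_n$ with $n\ge n_1$ have the form $Q(z)/(1-z)^N$, with $Q$ a polynomial of degree at most $N$.

Their span is a finite-dimensional subspace of $\mathcal W$, invariant under $H^*$, on which $H^*$ is not nilpotent. It contains an eigenvector $f$ with eigenvalue $\lambda\ne0$. For $t\ge0$, we have $f_t=a1_{\{t=0\}}+\pi(t)$, where $\pi$ is a polynomial of degree less than $N$. Evaluating $H^*f=\lambda f$ at $m\ge1$, and then at $m=0$, gives

$$\lambda\pi(m)\equiv\sum_th_t\pi(2m+t),\qquad(\lambda-h_0)a=0.$$

*The case $\pi\ne0$.* Leading coefficients give $\lambda=2^{\deg\pi+1/2}>1>|h_0|$, so $a=0$. The filter $g$ has a zero of order $N$ at 1, so $\langle f,g\rangle=0$. Now (8) reads $f(z)=\lambda h(z)f(z^2)$, whence $\deg f=-(L-1)$. But $\deg f\ge-N$. Hence $h$ is a positive multiple of $(1+z)^{L-1}$, and $\langle h,z^2h\rangle=0$ forces $L=2$.

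*The case $\pi=0$.* Here $1\in\mathcal W$ and $\lambda=h_0$. For $m\ge1$, we have $g_{2m}=(G^*1)_{-m}=0$ and $h_{2m}=(H^*1)_{-m}=0$. So only $h_0$ and $h_{L-1}$ are non-zero, and (6) forces $L=2$.

In both cases the wavelet is Haar and $|\lambda|\ge2^{-1/2}$. The extra hypothesis gives $\|w_n\|_2^2=\sum_{j>n}|c_j|^2=o(2^{-n})$. Since $f$ is a finite combination of the $w_n$, it follows that $|\lambda|^n\|f\|_2=\|H^{*n}f\|_2=o(2^{-n/2})$. This is a contradiction. ∎

### A.2 Exact second-order uniqueness

A *local family* is a collection of complex-valued bilinear forms $C_I$ on $F$, indexed by the sets $I\subset\mathbb Z$, with the following properties.

- $C_I$ is finitely additive in $I$.
- $C_I(y,y')=0$ whenever, for each $k\in I$, at least one of $y,y'$ lies in $\mathcal N_k$.
- For Haar only: each of the forms $C_{\{k\}}(\psi_{j,k},\cdot)$ and $C_{\{k\}}(\cdot,\psi_{j,k})$ is represented by a sequence $\sum_lc_l\psi_{l,k}$ with $c_l=o(2^{-l/2})$.

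**Proposition 1.** *If a local family has $C_{\mathbb Z}=0$, then there is a spinning weight $\nu$ such that*

$$C_{\{k\}}(\psi_{j,k},\psi_{l,k})=\delta_{jl}\nu_{j,k}\quad\text{for all }j,l,k.$$

*Proof.* Call a form $C$ *scalar with value $a$* if there is a non-zero $\alpha\in F$ such that $C(y,y')=a\langle y,y'\rangle$ whenever $\alpha$ divides $y$ or $y'$. After multiplying $\alpha$ by a power of $z$, and then by $\alpha(-z)$, we may assume that it is a polynomial in $z^2$ with $\alpha(0)\ne0$.

Steps 1–3 concern any local family for which $C_{\mathbb Z}$ is scalar with value $a$. Put $\beta=\alpha g$.

*Step 1: the finest scale separates from the others.* The linear form $C_{\{0\}}(g,\cdot)$ vanishes on $\mathcal N$, so it is represented by some $w\in\mathcal W$. Let $y=z^m\beta$ with $m\ge L$. We show that $\langle w,y\rangle=0$.

If $m$ is even, then $y\in\mathcal N$ by (7). If $m$ is odd, consider any $k\ne0$. When $k$ is even or $k\ge L$, (7) gives $g\in\mathcal N_k$. When $k$ is odd and $k<L$, it gives $y\in\mathcal N_k$, because $y$ is a combination of the $\psi_{1,k'}$ with $k'$ odd and $k'>k$. Consequently

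$$\langle w,y\rangle=C_{\{0\}}(g,y)=C_{\mathbb Z}(g,y)=a\langle g,y\rangle=0,$$

where the last equality holds because the supports are disjoint.

Thus $\sum_i\beta_iw_{m+i}=0$ for all $m\ge L$, and $w$ is rational. By Lemma 1, it is a finite combination of the $\psi_j$. If the largest scale occurring were some $j\ge2$, then $w$ would have degree $D_j\ge L$. The recurrence at $m=D_j$ would give $\beta_0w_{D_j}=0$, which is false. So $w$ is a multiple of $g$.

Shifting, and exchanging the two arguments, we obtain for all $k$ and all $y\in F$

$$C_{\{k\}}(\psi_{1,k},y)=C_{\{k\}}(y,\psi_{1,k})=b_k\langle\psi_{1,k},y\rangle,\qquad b_k=C_{\{k\}}(\psi_{1,k},\psi_{1,k}).\tag{9}$$

By (7), these identities remain true with $2\mathbb Z+k$ in place of $\{k\}$.

*Step 2: $b_k$ depends only on the parity of $k$.* If $m-k$ is odd, splitting $\mathbb Z$ by parity and using (9) gives

$$C_{\mathbb Z}(\psi_{1,k},\psi_{1,m})=(b_k+b_m)\Psi(m-k).$$

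Fix $k$, and put $f_m=(b_k+b_m-a)\Psi(m-k)$ for $m-k$ odd. The scalar property, applied to $\psi_{1,k}$ and $\alpha\psi_{1,m}$, gives $\sum_i\alpha_{2i}f_{m+2i}=0$ for all such $m$. Since $f$ is finitely supported and $\alpha_0\ne0$, we get $f=0$.

Hence $b_k+b_m=a$ whenever $m-k\in O$. Every element of $O$ is then a period of $(-1)^k(b_k-a/2)$, and this sequence is constant by (6). So $b_k=a_i$ for $k\equiv i\pmod2$, where $a_0+a_1=a$.

*Step 3: $C_{2\mathbb Z+i}$ is scalar with value $a_i$.* Let $y=z^k\beta$, which is a combination of the $\psi_{1,m}$ with $m\equiv k\pmod 2$. If $k\equiv i$, then (9) gives $C_{2\mathbb Z+i}(y,y')=a_i\langle y,y'\rangle$ for every $y'$. If $k\not\equiv i$, then

$$C_{2\mathbb Z+i}(y,y')=C_{\mathbb Z}(y,y')-C_{2\mathbb Z+k}(y,y')=(a-a_{1-i})\langle y,y'\rangle=a_i\langle y,y'\rangle.$$

These $y$ span the multiples of $\beta$. The other argument is handled in the same way.

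*Step 4: induction on the scale.* For $i=0,1$, define

$$C^i_I(y,y')=C_{2I+i}(z^iHy,\,z^iHy').$$

We have $z^iH\mathcal N_k\subset\mathcal N_{2k+i}$ and $z^iH\psi_{j,k}=\psi_{j+1,2k+i}$. It follows that $C^i$ is a local family. In the Haar case, its coefficients $c_l$ are those of the original family with the index shifted by one.

Define $\tilde\alpha$ by $\tilde\alpha(z^2)=\beta(z)\beta(-z)$. If $\tilde\alpha$ divides $y$, then $\beta$ divides $z^iHy$. Since $H$ is an isometry, Step 3 shows that $C^i_{\mathbb Z}$ is scalar with value $a_i$.

Start with $a=0$ and iterate. This assigns a value $\nu_{j,k}$ to every class $k+2^j\mathbb Z$, and each value is the sum of those of its two subclasses. So $\nu$ is a spinning weight. After $j-1$ iterations, (9) gives

$$C_{\{k\}}(\psi_{j,k},\psi_{l,k})=C_{\{k\}}(\psi_{l,k},\psi_{j,k})=\delta_{jl}\nu_{j,k}\quad\text{for all }l\ge j.\qquad∎$$

### A.3 Identification

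For $\Phi(\theta)\ne0$, put $\Sigma^\theta_{k;jl}=\operatorname{Cov}_\theta(\xi_{j,k},\xi_{l,k})$.

**Lemma 2.** *(i) We have $\|\Sigma^\theta_{k;jl}\|\le2|\Phi(\theta)|^{-2}\sigma_j\sigma_l$. For $y,y'\in F$,*

$$\operatorname{Cov}_\theta\Big(\sum_ty_tX_t,\sum_ty'_tX_t\Big)=\sum_{k,j,l}y_{j,k}\,y'_{l,k}\,\Sigma^\theta_{k;jl},$$

*and the series converges absolutely.*

*(ii) If $\theta=\theta^{k,v}$, then $\Sigma^\theta_{k;jl}=-\partial_j\partial_l\log\varphi_k(v)$ for $j,l\le n$.*

*(iii) If $k$ lies to the right of the support of $\theta$, then $\Sigma^\theta_{k;jl}=\Sigma^0_{k;jl}$.*

*Proof.* Young's inequality gives $\sum_k|y_{j,k}|^2\le\|y\|_1^2$. By Minkowski's inequality,

$$\sum_k\Big(\sum_j\sigma_j|y_{j,k}|\Big)^2\le\Big(\sum_j\sigma_j\Big)^2\|y\|_1^2.\tag{10}$$

Hence $X(\theta)=\sum_kY_k$ in $L^2$, where the $Y_k=\sum_j\theta_{j,k}^\top\xi_{j,k}$ are independent. A similar expansion holds for $\sum_ty_tX_t$.

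By independence, $\mathbb E_\theta A=\mathbb E[Ae^{iY_k}]/\mathbb Ee^{iY_k}$ for a function $A$ of $\xi_k$. For the same reason, $\operatorname{Cov}_\theta$ vanishes between functions of different $\xi_k$. Also, $\operatorname{Cov}_\theta$ is a bilinear form on $L^2$ of norm at most $2|\Phi(\theta)|^{-2}$. Together with (10), this proves (i).

In (ii), orthonormality gives $Y_k=\sum_jv_j^\top\xi_{j,k}$, and we differentiate $\log\varphi_k$ twice. In (iii), $Y_k=0$. ∎

*Proof of Theorem 1.* Suppose that the laws agree. Fix $\theta$ with $\Phi(\theta)\ne0$, and fix channels $p,q$. Define

$$C_I(y,y')=\sum_{k\in I}\sum_{j,l}y_{j,k}\,y'_{l,k}\,\big(\tilde\Sigma^\theta_{k;jl}-\Sigma^\theta_{k;jl}\big)^{(p,q)}.$$

By Lemma 2(i) and Definition 1(c), this is a local family. The left side of the identity in Lemma 2(i) depends only on the observed law, so $C_{\mathbb Z}=0$. Proposition 1 yields

$$\tilde\Sigma^\theta_{k;jl}-\Sigma^\theta_{k;jl}=\delta_{jl}\nu^\theta_{j,k}$$

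for a matrix-valued spinning weight $\nu^\theta$. Move $k$ far to the right within its class modulo $2^j$. Lemma 2(iii) then shows that $\nu^\theta=\nu^0$. This weight, which we call $\nu$, is real and symmetric.

Fix $k$ and $v$. On any interval around zero on which $\Phi(s\theta^{k,v})\ne0$, Lemma 2(ii) gives

$$\frac{d^2}{ds^2}\log\frac{\tilde\varphi_k(sv)}{\varphi_k(sv)}=-\sum_jv_j^\top\nu_{j,k}v_j.$$

The logarithm and its first derivative vanish at $s=0$. So (2) holds at $sv$ throughout the interval. If $\Phi$ has no zeros, we are done.

Otherwise, $X(\theta^{k,v})$ has a finite moment generating function near zero. It is the sum of $\sum_jv_j^\top\xi_{j,k}$ and an independent centred variable. By Jensen's inequality, $\sum_jv_j^\top\xi_{j,k}$ also has a finite moment generating function near zero. The same is true in the other representation. Both sides of (2), evaluated at $sv$, are then real analytic in $s\in\mathbb R$, so they agree at $s=1$.

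Conversely, assume (2). Then $\nu_{j,k}=\tilde S_{j,k}-S_{j,k}$, so

$$\sup_k\|\nu_{j,k}\|\le\sigma_j^2+\tilde\sigma_j^2.\tag{11}$$

The characteristic functionals of the sums of the first $n$ subprocesses differ by the factor $e^{-Q_n/2}$, where

$$Q_n=\sum_{j\le n}\sum_k\theta_{j,k}^\top\nu_{j,k}\theta_{j,k}=\sum_{r=0}^{2^n-1}\ \sum_{j\le n}\ \sum_{k\equiv r\ (2^j)}\theta_{j,k}^\top\nu_{n,r}\theta_{j,k}.$$

Put $\phi_n=H^n1$. For each $r$, the wavelets in the inner sums, together with the $z^k\phi_n$ for $k\equiv r\pmod{2^n}$, form an orthonormal basis of $\ell^2$. Parseval's identity and $\sum_r\nu_{n,r}=0$ give

$$Q_n=-\sum_k\langle\theta,z^k\phi_n\rangle^\top\nu_{n,k}\langle\theta,z^k\phi_n\rangle.$$

Thus $|Q_n|\le(\sigma_n^2+\tilde\sigma_n^2)\|\theta\|_1^2\to0$, and $\tilde\Phi=\Phi$. ∎

*Proof of Corollary 1.* Part (i) follows by differentiating the logarithm of (2).

For (ii), the factor in (2) is a non-vanishing product over scales. So $\varphi_k$ factorises over scales if and only if $\tilde\varphi_k$ does. Factorisation for every $k$ is equivalent to independence of the subprocesses. Indeed, $\psi_j\ne0$ almost everywhere on the unit circle, so each $\xi_{j,k}$ is an $L^2$ limit of finite linear combinations of the $X_{j,t}$.

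For (iii), $\nu_{j,k}$ is a sum of $2^{n-j}$ terms $\nu_{n,r}$. In the first case these terms are $o(2^{-n})$ by (11), so $\nu=0$. In the second case, the periodic sequence $(\nu_{j,k})_k$ converges and is therefore constant. Its sum over a period is zero, so again $\nu=0$. ∎

### A.4 The inversion formula

*Proof of Theorem 2.* Consider real arrays indexed by $(k,j,l)$. Let $[y,y']_I$ be the array with entries $1_{\{k\in I\}}y_{j,k}y'_{l,k}$, and let $\mathcal V$ be the linear span of the arrays $[y,y']_{\mathbb Z}$. The unit arrays are $e_{k;jl}=[\psi_{j,k},\psi_{l,k}]_{\{k\}}$. Put

$$e=e_{0;jl}+\delta_{jl}\Big(2^{-j}\sum_{m=0}^{2^j-1}e_{\tau+m;jj}-e_{\tau;jj}\Big).$$

Suppose first that the wavelet is not Haar. Let $\Lambda$ be any linear functional on the space of arrays that vanishes on $\mathcal V$. Then $C_I(y,y')=\Lambda([y,y']_I)$ is a local family with $C_{\mathbb Z}=0$. Since $2^j$ divides $\tau$, Proposition 1 gives

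$$\Lambda(e)=\delta_{jl}(\nu_{j,0}+0-\nu_{j,\tau})=0.$$

As $\Lambda$ was arbitrary, $e\in\mathcal V$. This means that some finitely supported matrix $B_{jl}$ satisfies

$$\sum_{s,t}B_{jl}(s,t)\,\psi_{j',k}(s)\,\psi_{l',k}(t)=e(k,j',l')\quad\text{for all }k,j',l'.$$

Shift this identity to location $k$ and insert it into Lemma 2(i). The support of $\theta^{k,v}$ ends before $k+\tau$, so parts (ii) and (iii) of that lemma give (3).

With $J$ scales and any wavelet, use arrays restricted to $j,l\le J$. The associated families satisfy the Haar requirement, since $c_l=0$ for $l>J$. Also $\nu_{J+1,k}=0$ for all $k$, so $\nu=0$. Hence $e_{0;jl}$ itself belongs to $\mathcal V$, and (3) holds without $\Delta_{j,k}$. ∎

### A.5 Upper bounds

Let $Z^u_k$ be the block $Z_k$ formed from $X^u$.

**Lemma 3.** *Suppose that $|f(x)-f(x')|\le A(1+|x|+|x'|)^{r-1}|x-x'|$. Then, uniformly over $\mathcal P_r$,*

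$$\|\hat{\mathbb E}f-\mathbb Ef(Z^u_0)\|_2\le CA\varepsilon_T.$$

*Proof.* For $t$ in the blocks used, the Marcinkiewicz–Zygmund inequality gives

$$\|X_{j,t}\|_{2r}+\|X^u_{j,t}\|_{2r}\le C2^{-\gamma j},\qquad\|X_{j,t}-X^u_{j,t}\|_{2r}\le C2^{-\gamma j}\min\{1,(M+2^j)/T\}.$$

Summing over $j$ and applying Hölder's inequality gives $\|f(Z_k)-f(Z^u_k)\|_2\le CA\varepsilon_T$.

Next, let $Z_k^{u,j}$ be formed from the first $j$ subprocesses of $X^u$. The sequence $f(Z_k^{u,j})-f(Z_k^{u,j-1})$ is $C2^j$-dependent in $k$, and its terms have $L^2$ norm at most $CA2^{-\gamma j}$. Its average over $M$ consecutive indices therefore has standard deviation at most $CA2^{-\gamma j}\min\{1,(2^j/M)^{1/2}\}$. These bounds sum over $j$ to at most $CA\varepsilon_T$. ∎

*Proof of Theorem 3.* (i) By (3) and (4), each cumulant is a fixed polynomial in the moments of $Z_0^u$ of order at most $r$. These moments are uniformly bounded, and Lemma 3 applies to each of them.

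(ii) Let $|v|\le R$ and $\theta=\theta^{0,v}$. Write $G_0,G_1,G_2$ for the expectations of $e^{iX^u(\theta)}$ multiplied by $1$, $Z_0^u$ and $Z_0^uZ_0^{u\top}$ respectively. Their estimates satisfy $\|\hat G_i\|_2\le C$. Lemma 3 with $r=3$ gives $\|\hat G_i-G_i\|_2\le CR\varepsilon_T$.

Since $|G_0|\ge m$, the tilted covariance of $Z_0^u$ equals $G_2\chi(G_0)-G_1G_1^\top\chi(G_0)^2$. The function $\chi$ is bounded by $m^{-1}$ and has Lipschitz constant $m^{-2}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\|\hat\Gamma(v)-\Gamma(v)\|\le CRm^{-3}\varepsilon_T.$$

The exponential is 1-Lipschitz on the left half-plane, and truncation does not increase the error in (5). Write $\varphi_\mu$ for the characteristic function of a law $\mu$. Then $\mathbb E|\hat\varphi(v)-\varphi_{\mu_u}(v)|\le CR^3m^{-3}\varepsilon_T$. By the choice of $\hat\mu$,

$$\mathbb E\int_{|v|\le R}|\varphi_{\hat\mu}-\varphi_{\mu_u}|\,dv\le CR^{d+3}m^{-3}\varepsilon_T.$$

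It remains to show that laws with second moments at most $nK^2$ satisfy

$$W_1(\mu,\mu')\le CR^{-1}+CR^{d+1}\int_{|v|\le R}|\varphi_\mu-\varphi_{\mu'}|\,dv.$$

Take a 1-Lipschitz $f$ with $f(0)=0$. Multiply it by a cutoff that equals one on $|x|\le R$, vanishes on $|x|\ge2R$, and is $R^{-1}$-Lipschitz. This changes its integrals under $\mu$ and $\mu'$ by at most $C/R$. The product is 3-Lipschitz and has $L^1$ norm at most $CR^{d+1}$.

Now convolve the product with a Schwartz kernel of integral one and width $1/R$, whose Fourier transform is supported in $|v|\le R$. This changes it uniformly by at most $C/R$. Fourier inversion and Kantorovich duality give the inequality. ∎

### A.6 The minimax rate

*Proof of Theorem 4.* On $\mathcal G$, Theorem 3(ii) applies with $m=e^{-CR^2}$. Taking $R=c\sqrt{\log T}$ for a small $c>0$ gives the upper bound.

For the lower bound, we use an oscillating perturbation, as is usual in deconvolution (Dedecker and Michel, 2013). The first subprocess plays the role of the noise. Let $f_0$ be the standard normal density, and define

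$$\lambda_\pm(dx)=\tfrac34\delta_0(dx)+\tfrac14f_0(x)\big\{1\pm\tfrac12(\cos Rx-e^{-R^2/2})\big\}\,dx.$$

These are symmetric probability laws, with variance at most $1/2$ and sixth moments bounded uniformly in $R$. Their characteristic functions are at least $\max(1/2,\,1-x^2/4)\ge e^{-x^2/2}$.

In the first channel, take $\xi_{1,k}=c\zeta_k$ and $\xi_{2,k}=c\eta_k$, where $\zeta_k\sim N(0,1)$ and $\eta_k\sim\lambda_\pm$ are all independent. Set every other innovation to zero. For a small fixed $c>0$, both models belong to $\mathcal G$. Testing against $R^{-1}\cos Rx$ shows that their targets are at $W_1$ distance at least $c/(10R)$ for large $R$.

For a Daubechies filter, the only zero of $g$ on the unit circle is at 1. Hence $\rho=\psi_2/\psi_1=h(z)g(z^2)/g(z)$ has no pole on the circle, and its Laurent coefficients there are summable. Put $s=1/\|\rho\|_2$.

Fix $k$ and decompose the Gaussian sequence as $\zeta=\zeta'+\zeta''s\,z^k\rho$. Here $\zeta''=s\langle\zeta,z^k\rho\rangle$ is standard normal and independent of $\zeta'$. Then

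$$X/c=\psi_1*\zeta'+\sum_{m\ne k}\eta_m\psi_{2,m}+(\eta_k+s\zeta'')\psi_{2,k}.$$

Changing the law of $\eta_k$ alone from $\lambda_+$ to $\lambda_-$ therefore changes the law of $X$, in total variation, by at most

$$\big\|(\lambda_+-\lambda_-)*N(0,s^2)\big\|_1\le\tfrac14\big(e^{-R^2s^2/(2+2s^2)}+e^{-R^2/2}\big)\le e^{-c_0R^2},$$

where $c_0=s^2/(2+2s^2)$.

Only $T+D_2$ of the variables $\eta_k$ enter $X_1,\dots,X_T$. Changing them one at a time bounds the total variation distance between the two observed laws by $(T+D_2)e^{-c_0R^2}$. This tends to zero when $R^2=2c_0^{-1}\log T$. Le Cam's two-point inequality then bounds the minimax risk below by a constant multiple of $1/R$. ∎
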